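\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Explicit bounds for optimal controls\\ and H\"older thresholds for the Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We estimate the optimal control in a free end-point Lagrange problem with dynamics $\dot x=g(t,x)u$. First we give an explicit bound under the hypotheses of Oliveira and Smirnov, without their restriction to two special cases. Then we treat uniformly convex Lagrangians of power growth that are H\"older in time and only $\alpha$-H\"older in the state. If $g$ is bounded in $C^s$ and Lipschitzian in the state, optimal controls obey an a priori bound and are H\"older continuous for $\alpha>\max\{1/(1+s),1/3\}$. For a scalar control, away from the ends of the time interval, $1/3$ can be replaced by $1/4$. For $g=g(t)$ it can be omitted. Examples show that none of these thresholds can be lowered.
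\end{abstract}

\section{Introduction}

Conditions that make minimizers Lipschitzian have been sought since Tonelli (see \cite{Ces,ClV}). In optimal control, Sarychev and Torres \cite{ST,T} derived boundedness of optimal controls from growth conditions on the derivatives of the data. Oliveira and Smirnov \cite{OS} obtained explicit bounds for smooth, strongly convex problems in two cases: when the problem is autonomous, and when the dynamics does not involve the state. Later Mariconda \cite{M} and Bettiol and Mariconda \cite{BM} found uniform bounds for Lagrangians that are Lipschitzian in time and merely Borel in the state. They need autonomous dynamics $\dot x=g(x)u$, whose trajectories can be reparametrized. None of these results applies when the dynamics depends on time and the Lagrangian is not Lipschitzian in the state.

The problem studied here is that of \cite{OS}:
\begin{eqnarray}
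&& \int_0^1 L(t,x(t),u(t))dt \rightarrow\inf,\nonumber\\
&& \dot{x}(t)=g(t,x(t))u(t),\label{1}\\
&& x(0)=0, \nonumber
\end{eqnarray}
with $x\in R^n$ and $u\in R^m$. We begin with an explicit bound for differentiable data and arbitrary $g(t,x)$. Our main concern is how much regularity of $L$ in $x$ is needed. Let $L$ be uniformly convex and of power growth in $u$, H\"older in $t$, and $\alpha$-H\"older in $x$, and let $g$ have smoothness $s$ (conditions (H1)--(H4) below). We bound the optimal control, and prove that it is H\"older continuous, in three situations:
\begin{enumerate}
\item on $[0,1]$, if $\alpha>\max\{1/(1+s),1/3\}$;
\item on $[0,1]$, if $g=g(t)$ and $\alpha>1/(1+s)$;
\item on compact subsets of $]0,1[$, if $m=1$ and $\alpha>\max\{1/(1+s),1/4\}$.
\end{enumerate}
No rank or controllability condition is imposed, and each threshold is best possible. For Lipschitzian $g$ the bound is a closed formula, valid for $\alpha>1/2$, while for $\alpha=1/2$ the optimal control can be unbounded. For $s>1$ the bound contains one constant, depending only on $m$, $s$, and the growth exponent, which we do not evaluate.

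The proofs compare the optimal control with other controls directly. Freezing the Lagrangian and estimating mean oscillations is the method of Giaquinta and Giusti \cite{GG} for nondifferentiable functionals; see \cite{LY} for geodesics. In our setting a competitor may be unable to return to the optimal trajectory, and the miss is paid for with the exponent $\alpha$. We make the miss small by preserving iterated integrals of the control. For this we adapt the cut-and-correct technique of sub-Riemannian geometry \cite{LM,HL}, including the search for a scale of small excess \cite{MPV}. Case I of Lemma \ref{model} is a quantitative relative of Hakavuori's theorem \cite{H} that infinite geodesics in step two Carnot groups with strictly convex norms are lines. The smooth systems in our examples are akin to an example of Agrachev and Lee \cite{AL}.

Euclidean and operator norms are written $|\cdot|$. For an interval $I$ we write $|I|$ for its length, $1_I$ for its indicator, and $u_I$ for the mean of $u$ over $I$. We put $\|u\|_I=(|I|^{-1}\int_I|u|^p)^{1/p}$. For $a,b\in R^m$, the vector $a\wedge b$ has components $a_ib_j-a_jb_i$, $i<j$. Except in the last section, $C$ stands for constants depending only on $m$, $p$, and $s$.

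\section{Main results}

Throughout, $(\hat u(\cdot),\hat x(\cdot))$ is a solution to (\ref{1}) in the class of integrable controls. Pointwise statements about $\hat u$ hold after a change on a null set.

\subsection*{Differentiable case}

Let $L$ and $g$ be continuously differentiable. Suppose that, with $\mu,\xi,\delta>0$, the following conditions hold for all $t,x,u,v$.

\medskip
\noindent (C1) $L(t,x,u)\geq\theta(|u|)>0$, where $r/\theta(r)\to0$ as $r\to\infty$.

\medskip
\noindent (C2) $L(t,x,v)\geq L(t,x,u)+\langle\nabla_uL(t,x,u),v-u\rangle+\frac{\mu}{2}|v-u|^2$.

\medskip
\noindent (C3) $|\nabla_xL(t,x,u)|\min\{1,|g(t,x)u|\}\leq\xi L(t,x,u)+\delta$.

\medskip
\noindent (C4) $|g(t,x)|\leq c_g$ and $|\nabla_xg(t,x)|\leq c_{\nabla g}$.

\medskip
These follow from the hypotheses of \cite{OS} and do not restrict the derivatives in $t$. Take $r_0>0$ such that $\theta(r)\geq r$ for $r\geq r_0$. Put
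$$
c=r_0+\int_0^1L(t,0,0)dt,\qquad \Omega=[0,1]\times\{x\mid |x|\leq c_gc+1\},
$$
$$
\Lambda_0=\max_\Omega L(t,x,0),\qquad \Lambda_1=\max_\Omega|\nabla_uL(t,x,0)|,
$$
$$
\Lambda_2=\max\{|\nabla_xL(t,x,u)|\mid (t,x)\in\Omega,\ |u|\leq r_0+2\Lambda_0+2\delta/\xi\}.
$$

\begin{theorem}\label{th1}
Under (C1)--(C4),
$$
|\hat u(t)|\leq\frac{2}{\mu}(\Lambda_1+c_gP),\qquad P=(\xi\Lambda_0+\delta+\Lambda_2)e^{4\xi+3c_{\nabla g}c}.
$$
If $|\nabla_xL|\leq\xi L+\delta$, one can take $P=(\xi\Lambda_0+\delta)e^{c_{\nabla g}c}$.
\end{theorem}

The second assertion can also be deduced from the maximum principle. For $g=g(t)$ it is linear in $\xi\Lambda_0$, whereas the bound of \cite{OS} is exponential. In the first assertion $\Lambda_2$ cannot be dropped; see the end of Section \ref{s1}.

\subsection*{H\"older case}

Now discard (C1)--(C4) and the differentiability assumptions. Let $p\geq2$, $\alpha,\gamma\in\,]0,1]$, $k\geq1$, and $s,\mu,\Lambda,\xi>0$. Put $d=\lceil s\rceil$. Suppose that the following conditions hold for all values of the arguments.

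\medskip
\noindent (H1) $\mu(1+|u|)^p\leq L(t,x,u)\leq\Lambda(1+|u|)^p$.

\medskip
\noindent (H2) The function $F=L(t,x,\cdot)$ is convex, and
$$
F(v)\geq F(u)+\langle\psi,v-u\rangle+\mu|v-u|^p,\qquad\psi\in\partial F(u).
$$

\noindent (H3) $|L(t,x,u)-L(t',x',u)|\leq\xi(1+|u|)^p(|t-t'|^\gamma+|x-x'|^\alpha)$.

\medskip
\noindent (H4) $|g|\leq k$ and $|g(t,x)-g(t',x')|\leq k(|t-t'|^{\min\{s,1\}}+|x-x'|)$. If $s>1$, the derivatives of $g$ in $(t,x)$ up to order $d-1$ exist and are bounded by $k$, and the last one is H\"older with exponent $s-d+1$ and constant $k$.

\medskip
Thus $s=1$ means that $g$ is Lipschitzian, and $s=2$ means $g\in C^{1,1}$. Condition (H4) persists if $s$ is decreased and $k$ is doubled, so the theorems below apply to smoother $g$ as well.

Assume that $\alpha>1/(1+s)$, and put
$$
\kappa=\Big(\frac\Lambda\mu\Big)^{1/p},\qquad
\varepsilon=\min\Big\{\gamma,\frac\alpha2,(1+s)\alpha-1\Big\},\qquad
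B=1+\frac{8\xi}{\mu}k^4\kappa^{2p}e^{k\kappa},
$$
$$
(A,\nu)=\begin{cases}
\big(B^{1/p},\ \varepsilon/p\big),& s\leq1,\\[1mm]
\Big(C_0\kappa^2B^{1/p},\ \dfrac{\varepsilon}{8p^2(m^2+m+3)}\Big),& s>1,
\end{cases}
\qquad\quad
\ell=e^4\kappa\Big(\frac A\nu\Big)^{1/(p\nu)}.
$$
Here $C_0=C_0(m,p,s)\geq4$ is fixed in the proof of Lemma \ref{osc}.

\begin{theorem}\label{th2}
Let (H1)--(H4) hold with $\alpha>1/(1+s)$. If $s\leq2$, or if $g=g(t)$, then
$$
|\hat u(t)|\leq\ell,\qquad|\hat u(t)-\hat u(t')|\leq\frac{8A\ell}{\nu}|t-t'|^\nu,\qquad t,t'\in[0,1].
$$
\end{theorem}

\begin{theorem}\label{th3}
Let (H1)--(H4) hold with $\alpha>1/(1+s)$. If $m=1$ and $2<s\leq3$, then
$$
|\hat u(t)|\leq\max\Big\{\ell,\ e^4\kappa\Big(\frac{4}{\min\{t,1-t\}}\Big)^{2/p}\Big\},\qquad t\in\,]0,1[,
$$
and $\hat u$ is locally H\"older on $]0,1[$ with exponent $\nu$.
\end{theorem}

\subsection*{Sharpness}

Call $g$ smooth if it is bounded together with its derivatives of every order.

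\begin{theorem}\label{th4}
In each of the following cases there is a solvable problem (\ref{1}), satisfying (H1)--(H4) with $p=2$ and $\gamma=1$, all of whose optimal controls are essentially unbounded:
\begin{enumerate}
\item[(a)] $n=m=1$, $g=g(t)$, $s>0$, $\alpha<1/(1+s)$;
\item[(b)] $n=3$, $m=2$, $g$ smooth, $\alpha<1/3$;
\item[(c)] $n=3$, $m=1$, $g$ smooth, $\alpha<1/4$;
\item[(d)] $n=m=2$, $1\leq s\leq2$, $\alpha=1/(1+s)$.
\end{enumerate}
In (a)--(c) the controls are unbounded in every neighbourhood of $t=1/2$. Moreover, for $n=2$, $m=1$, $\alpha<1/3$, and any $s$, there is a family of problems, satisfying (H1)--(H4) with common constants, whose optimal controls have no common bound on $[0,1]$.
\end{theorem}

The last assertion explains why Theorem \ref{th3} is an interior estimate. Apart from (d), we do not decide what happens exactly at the thresholds.

\section{Background notes}

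Under (H1)--(H4) problem (\ref{1}) has a solution by Tonelli's direct method (see \cite{Ces}). Indeed, a minimizing sequence has a subsequence converging weakly in $L_p$, the trajectories then converge uniformly, and convexity in $u$ gives lower semicontinuity. In this section and the next all controls belong to $L_p$.

If $F$ satisfies the inequality of (H2), integration gives
\begin{equation}\label{jen}
\int_IF(u)\geq|I|F(u_I)+\mu\int_I|u-u_I|^p.
\end{equation}
If $F$ is convex and $0\leq F(u)\leq(1+|u|)^p$, the subgradient inequality on the sphere of radius $1+|u|$ about $u$ gives $|\psi|\leq2^p(1+|u|)^{p-1}$ for $\psi\in\partial F(u)$. Hence
\begin{equation}\label{lip}
|F(u)-F(v)|\leq C(1+|u|+|v|)^{p-1}|u-v|.
\end{equation}

For a control $v$ on $I=[t_0,t_1]$ put $X(t)=\int_{t_0}^tv$ and
$$
M(v)=\Big(\int_IX,\ \int_IX\wedge v\Big)\in R^D,\qquad D=m(m+1)/2.
$$
Theorems \ref{th2} and \ref{th3} split into four cases. In each of them we call two controls on $I$ {\em equivalent} if they share the listed quantities.

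\medskip
\begin{tabular}{lll}
Case 0:& $s\leq1$;& $\int v$.\\[1mm]
Case I:& $1<s\leq2$;& $\int v$ and $M(v)$.\\[1mm]
Case II:& $s>2$, $g=g(t)$;& $\int t^iv$, $0\leq i<d$.\\[1mm]
Case III:& $2<s\leq3$, $m=1$;& $\int v$, $\int X$, $\int tX$, and $\int X^2$.
\end{tabular}

\medskip
\noindent Equivalence is preserved by translations and dilations of time and by multiplication of the controls by a constant. The next statement is a form of the Chen--Fliess expansion \cite{F}.

\begin{proposition}\label{end}
Let $u$ and $v$ be equivalent on $I$, with $\int_I(1+|u|)\leq l$ and $\int_I(1+|v|)\leq l$. If their trajectories coincide at $t_0$, then at $t_1$ they differ by at most $Ck^4\min\{l,l^{1+s}\}$. In Case 0 one can take $C=4$.
\end{proposition}

{\em Proof}. Each trajectory stays within $kl$ of the initial point $x_0$, so we may assume $l\leq1$. In Case 0 both end-points are within $k(|I|^s+kl)l\leq2k^2l^{1+s}$ of $x_0+g(t_0,x_0)\int u$. In Case II, replacing $g$ by its Taylor polynomial of degree $d-1$ moves each end-point by at most $k|I|^sl$ and makes them equal.

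In Cases I and III write the system for $y=(t,x)$ as $\dot y=\sum_{i=0}^mf_i(y)v_i$, with $v_0=1$. Iterate $d$ times the identity
$$
\Phi(y(t))=\Phi(y(t_0))+\sum_i\int_{t_0}^t(f_i\Phi)(y)v_i,\qquad f_i\Phi=(\nabla\Phi)f_i,
$$
starting with $\Phi(y)=y$. The last integrands contain the functions $f_{i_1}\cdots f_{i_d}\Phi$, which are H\"older with exponent $s-d+1$ and constant $Ck^d$. Freezing them at $y(t_0)$ causes an error of at most $Ck^d(kl)^{s-d+1}l^d\leq Ck^4l^{1+s}$. What remains depends only on the iterated integrals of $(v_0,\dots,v_m)$ of order at most $d$. Integration by parts expresses those of order at most two through $\int v$ and $M(v)$. For $m=1$, those of order three involve in addition only $\int tX$ and $\int X^2$. $\qed$

\medskip
If $Z$ vanishes at both ends of $I$, integration by parts gives
\begin{equation}\label{M}
M(v+\dot Z)-M(v)=\Big(\int Z,\ 2\int Z\wedge v+\int Z\wedge\dot Z\Big).
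\end{equation}
In particular, this difference can be computed on any subinterval containing the support of $Z$. We also need an elementary version of the ball-box theorem.

\begin{proposition}\label{box}
Let $v$ be a control on an interval $J$, with $\|v\|_J\leq K$ and $K\geq1$. Let $\Delta\in R^D$, $|\Delta|\leq|J|^2$. Then there is a control $\tilde v$ on $J$ with $|\tilde v|\leq CK$, $\int\tilde v=\int v$, and $M(\tilde v)=M(v)-\Delta$.
\end{proposition}

{\em Proof}. After a dilation, $J=[0,1]$. We need a path $X$ starting at $0$ with prescribed $X(1)$, $\int X$, and $a=\int X\wedge\dot X$, of norms at most $K$, $2K$, and $2K^2$. On $[0,1/3]$, for each $i<j$, go around a suitably oriented square of area $|a_{ij}|/2$ in the $(i,j)$-plane with a vertex at $0$. On $[1/3,2/3]$ go at constant speed to a point $b$ and back to $0$. On $[2/3,1]$ go straight to $X(1)$. The last two parts do not contribute to $a$. The middle part adds $b/6$ to $\int X$, so a suitable $b$ with $|b|\leq CK$ gives the required value. $\qed$

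\section{Auxiliary propositions}

In this section the hypotheses of Theorem \ref{th2} or Theorem \ref{th3} are in force. Put $U_I=\|1+|\hat u|\|_I$ and $\omega_I=\|\hat u-\hat u_I\|_I$. Comparison with the zero control gives
\begin{equation}\label{en}
\int_0^1(1+|\hat u|)^p\leq\kappa^p,\qquad U_I\leq\kappa|I|^{-1/p}.
\end{equation}

\begin{lemma}\label{am}
Let $I=[t_0,t_1]\subset[0,1]$ and $F=L(t_0,\hat x(t_0),\cdot)$. If $v$ is equivalent to $\hat u$ on $I$, then
$$
\int_IF(\hat u)\leq\int_IF(v)+C\mu BU_I^p|I|^{1+\varepsilon},
$$
with $C=1$ in Case 0.
\end{lemma}

{\em Proof}. We may assume $\int_IF(v)\leq\int_IF(\hat u)$. Then $\|1+|v|\|_I\leq\kappa U_I$ by (H1), and Proposition \ref{end} applies with $l=\kappa U_I|I|\leq\kappa^2|I|^{1/2}$. Extend $v$ by $\hat u$ outside $I$, and let $x$ be its trajectory.

On $I$ both trajectories stay within $kl$ of $\hat x(t_0)$. By (H3), replacing $L$ by $F$ on $I$ changes the two costs by a total of at most
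$$
\xi(1+\kappa^p)U_I^p|I|\big(|I|^\gamma+(kl)^\alpha\big)\leq4\xi k\kappa^{2p}U_I^p|I|^{1+\varepsilon}.
$$
On $[t_1,1]$ the Gronwall inequality gives $|x-\hat x|\leq Ck^4e^{k\kappa}\min\{l,l^{1+s}\}$. Since $\alpha\leq1+\varepsilon\leq\min\{(1+s)\alpha,p\}$, we have
$$
\min\{l,l^{1+s}\}^\alpha\leq l^{1+\varepsilon}\leq\kappa^pU_I^p|I|^{1+\varepsilon}.
$$
By (H3) and (\ref{en}), the costs on $[t_1,1]$ differ by at most $C\xi k^4e^{k\kappa}\kappa^{2p}U_I^p|I|^{1+\varepsilon}$, with $C=4$ in Case 0. It remains to use the optimality of $\hat u$. $\qed$

\medskip
The next lemma is the central step. It says that an almost minimizer in an equivalence class is nearly constant on intervals much shorter than $I$.

\begin{lemma}\label{model}
Consider Case I, II, or III. Let $R\geq4$, and let $I_0\subset I$ be intervals of lengths $1$ and $R^{D+1}$, concentric in Case III. Let $F$ satisfy $0\leq F(v)\leq(1+|v|)^p$ and (H2) with a constant $\mu_0\in\,]0,1]$. Let $\|u\|_J\leq1$ for all intervals $J\subset I$ with $|J|\geq1$. Suppose that, for some $K\geq1$ and all $v$ equivalent to $u$,
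\begin{equation}\label{almost}
\int_IF(u)\leq\int_IF(v)+\mathcal E,\qquad \mathcal E=\mu_0K/R.
\end{equation}
Then $\|u-u_{I_0}\|_{I_0}^p\leq CK\mu_0^{-2}R^{-1/(8p)}$.
\end{lemma}

{\em Proof in Case I}. If $\int v=\int u$ and $\|v\|_I\leq C$, then
\begin{equation}\label{ext}
\int_IF(u)\leq\int_IF(v)+Cr+\mathcal E,\qquad r=|M(v)-M(u)|^{1/2}.
\end{equation}
For $r=0$ this is (\ref{almost}), and for $r>|I|$ it follows from $\int F(u)\leq2^p|I|$. Otherwise $I$ contains at least $|I|/(2r)$ nonoverlapping intervals of length $r$, and $\|v\|_J\leq C$ on one of them. Changing $v$ on this $J$ by Proposition \ref{box} makes it equivalent to $u$ and raises the cost by at most $Cr$.

{\em Step 1: the oscillation is small at some scale}. Take intervals $I_0\subset I_1\subset\dots\subset I_{D+1}=I$ of lengths $h_i=R^i$. Let $w_i=(u-u_{I_i})1_{I_i}$, let $W_i$ be its primitive vanishing outside $I_i$, and put $a_i=h_i^{-1}\int W_i$. Then $\int|w_i|$, $|W_i|$, and $|a_i|$ are at most $2h_i$. Write $T(Z)=(\int Z,2\int Z\wedge u)$. By (\ref{M}),
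$$
\Delta_i:=M(u-w_i)-M(u)=-\Big(h_ia_i,\ \int W_i\wedge u+h_ia_i\wedge u_{I_i}\Big)=-\frac12T(W_i+a_i1_{I_i}),
$$
and $|\Delta_i|\leq Ch_i^2$. There is a nontrivial relation $\sum_{i=1}^{D+1}\theta_i\Delta_i=0$ in $R^D$. Choose $j\geq1$ maximizing $|\theta_j|h_j^{3/2}$, and normalize so that $\theta_j=1$. Then
\begin{equation}\label{theta}
|\theta_i|h_i^2\leq h_j^2R^{-1/2}\quad(i<j),\qquad|\theta_i|h_i\leq h_jR^{-1/2}\quad(i>j).
\end{equation}
For $i>j$ let $\phi_i(t)=\min\{1,{\rm dist}(t,\partial I_i)/h_j\}$ on $I_i$, and $\phi_i=0$ elsewhere. This function differs from $1_{I_i}$ on two intervals of length $h_j$, so $|T(a_i\phi_i-a_i1_{I_i})|\leq Ch_ih_j$. Put
$$
Z=-\frac12\sum_{i>j}\theta_i(W_i+a_i\phi_i),\qquad v=u-w_j+\dot Z.
$$
From (\ref{theta}) we get $|\dot Z|\leq C(1+|u|)$ and
$$
\int(1+|u|)^{p-1}|\dot Z|\leq Ch_jR^{-1/2},\qquad
\Big|T(Z)-\sum_{i>j}\theta_i\Delta_i\Big|\leq Ch_j^2R^{-1/2}.
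$$
In particular, $|Z|\leq Ch_jR^{-1/2}$. By (\ref{M}),
$$
M(v)-M(u)=\Delta_j+T(Z)+\Big(0,\int Z\wedge(\dot Z-2w_j)\Big).
$$
Since $\Delta_j+\sum_{i>j}\theta_i\Delta_i=-\sum_{i<j}\theta_i\Delta_i$, these estimates give $|M(v)-M(u)|\leq Ch_j^2R^{-1/2}$. Put $\eta=\|w_j\|_{I_j}\leq2$. By (\ref{jen}) and (\ref{lip}),
$$
\int F(v)\leq\int F(u)-\mu_0h_j\eta^p+Ch_jR^{-1/2}.
$$
Now (\ref{ext}) yields
\begin{equation}\label{eta}
\eta^p\leq CK\mu_0^{-1}R^{-1/4}.
\end{equation}

{\em Step 2: descent to $I_0$}. Write $h=h_j$, $b=u_{I_j}$, $w=w_j$, $W=W_j$. We reparametrize the closed curve $W$, slowing it down on $I_0$. Let $\lambda=2$ on $I_0$ and $\lambda=1-1/(h-1)\geq2/3$ on $I_j\setminus I_0$. Since $\int_{I_j}\lambda=h$, there is an increasing bijection $\varphi$ of $I_j$ with $\dot\varphi=\lambda$. Put $\tilde u=b+\frac{d}{dt}(W\circ\varphi^{-1})$ on $I_j$ and $\tilde u=u$ elsewhere. A change of variables shows that $\|\tilde u\|_J\leq C$ for unit intervals $J$. The integral $\int W\wedge\dot W$ does not depend on the parametrization. Hence (\ref{M}), applied on $I_j$ with the constant control $b$, gives
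$$
M(\tilde u)-M(u)=(\beta,2\beta\wedge b),\qquad\beta=\int(\lambda-1)W,\qquad|\beta|\leq2\eta h.
$$
With $G(w)=F(b+w)-F(b)$ we have
$$
\int F(\tilde u)-\int F(u)=\int_{I_j}\big(\lambda G(w/\lambda)-G(w)\big).
$$
On $I_0$ the integrand is at most $-2\mu_0|w/2|^p$, by (H2) at the point $b+w/2$. Elsewhere it is at most $Ch^{-1}(1+|w|)^{p-1}|w|$ by (\ref{lip}), and this contributes at most $C\eta$.

Let $a=-\beta/h$, so that $|a|\leq2\eta$. Let $\phi=\min\{1,{\rm dist}(t,\partial I_j)\}1_{I_j}$ and $v=\tilde u+a\dot\phi$. Then $\int F(v)\leq\int F(\tilde u)+C\eta$, and
$$
M(v)-M(\tilde u)=\Big(a\int\phi,\ 2a\wedge\int\phi\tilde u\Big).
$$
With $1_{I_j}$ in place of $\phi$ the right side would be $-(\beta,2\beta\wedge b)$. Thus $|M(v)-M(u)|\leq C\eta$, and (\ref{ext}) gives
$$
\mu_02^{1-p}\|u-b\|_{I_0}^p\leq C\eta^{1/2}+\mathcal E.
$$
Since $\|u-u_{I_0}\|_{I_0}\leq2\|u-b\|_{I_0}$, the assertion follows from (\ref{eta}).

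\medskip
{\em Proof in Case II}. Let $w=(u-u_{I_0})1_{I_0}$, and let $z$ be its orthogonal projection in $L_2(I)$ onto polynomials of degree less than $d$. The orthonormal Legendre polynomials $P_i$, $i<d$, of $I$ satisfy $|P_i|\leq C|I|^{-1/2}$ and $|\dot P_i|\leq C|I|^{-3/2}$. As $\int w=0$, we get $|\int wP_i|\leq C|I|^{-3/2}$, so $|z|\leq C|I|^{-2}$. The control $u-w+z$ is equivalent to $u$. By (\ref{jen}), (\ref{lip}), and (\ref{almost}), $\mu_0\int|w|^p\leq C/|I|+\mathcal E$.

\medskip
{\em Proof in Case III}. Here $D=1$, and we may take $I_0=[-1/2,1/2]$, $I=[-R^2/2,R^2/2]$. Let $X$ be the primitive of $u$. Call $Z$ {\em balanced} if it vanishes at the ends of $I$ and $\int Z=\int tZ=0$. For such $Z$ put
$$
q(Z)=\int(2XZ+Z^2).
$$
The functional $q$ is convex and does not change if an affine function is subtracted from $X$. The control $u+\dot Z$ is equivalent to $u$ exactly when $q(Z)=0$.

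A negative value of $q$ is cheap to repair. Namely, if $Z$ is balanced, $|\dot Z|\leq C(1+|u|)$, and $-CR^{3/2}\leq q(Z)\leq0$, then
\begin{equation}\label{neg}
\int F(u)\leq\int F(u+\dot Z)+CR^{-1/4}+\mathcal E.
\end{equation}
Indeed, there is a balanced polynomial $P$ of degree at most five that is orthogonal to $X+Z$ and has $\int_IP^2=1$, because only five homogeneous linear conditions are imposed. It satisfies $|\dot P|\leq CR^{-3}$. We have $q(Z+|q(Z)|^{1/2}P)=0$, and by (\ref{lip}) the added term costs at most $CR^2R^{3/4}R^{-3}$.

We construct two balanced functions. Let $w=(u-u_{I_0})1_{I_0}$, with primitive $W$ vanishing outside $I_0$, and let $\zeta(t)=\min\{1,\max\{0,2-2|t|/R\}\}$. Choose an affine function $\lambda$ and numbers $a,b$ such that
$$
Z_1=-W+\zeta^2\lambda\qquad\mbox{and}\qquad Z_2=-\zeta^2Y,\quad Y=X-a-bt,
$$
are balanced. The function $\zeta$ is even, $|W|\leq2$, and $|X-X(0)|\leq R$ on $[-R,R]$. Solving the linear equations, we find $|\lambda|\leq C/R$, $|\dot\lambda|\leq C/R^3$, $|b|\leq C$, and $|Y|\leq CR$ on $[-R,R]$. Hence the derivatives of $Z_1$, $Z_2$, and $\zeta Y$ are bounded by $C(1+|u|)$.

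Put $\sigma=(\int\zeta^2Y^2)^{1/2}\leq CR^{3/2}$. Every unit interval contains a point where $|\zeta Y|\leq\sigma$. Therefore $|\zeta Y|\leq C+\sigma$ everywhere, and
\begin{equation}\label{zeta}
\Big(\int|\zeta Y|^p\Big)^{1/p}\leq C+\sigma.
\end{equation}
We have $Z_1=\zeta(\zeta\lambda-W)$ and $\int(\zeta\lambda-W)^2\leq C$. Thus, with a constant $C_1\geq1$,
\begin{equation}\label{q}
\Big|\int YZ_1\Big|\leq C\sigma,\qquad q(Z_1)\leq C_1(1+\sigma),\qquad
q(Z_2)=\int(\zeta^4-2\zeta^2)Y^2\leq-\sigma^2.
\end{equation}

Next we estimate the costs. By (\ref{jen}) and (\ref{lip}),
\begin{equation}\label{z1}
\int F(u+\dot Z_1)\leq\int F(u)-\mu_0\int|w|^p+C/R.
\end{equation}
Take $\psi\in\partial F(b)$ and put $G(v)=F(v)-F(b)-\psi(v-b)\geq0$. Observe that $u+\dot Z_2=(1-\zeta^2)u+\zeta^2b-2\dot\zeta\zeta Y$. Convexity and (\ref{lip}) give
$$
\int G(u+\dot Z_2)\leq\int(1-\zeta^2)G(u)+\frac CR\int_{-R}^R(1+|u|)^{p-1}|\zeta Y|.
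$$
By (\ref{jen}), $\int\zeta^2G(u)\geq\int_{I_0}G(u)\geq\mu_0\int|w|^p$. Using $\int\dot Z_2=0$, the H\"older inequality, and (\ref{zeta}), we obtain
\begin{equation}\label{z2}
\int F(u+\dot Z_2)\leq\int F(u)-\mu_0\int|w|^p+C(1+\sigma)R^{-1/p}.
\end{equation}

Finally, put
$$
Z=(1-\theta)Z_1+\theta Z_2,\qquad\theta=\frac{C_1(1+\sigma)}{C_1(1+\sigma)+\sigma^2}.
$$
Then $\theta(1+\sigma)\leq2C_1$. By (\ref{q}) and convexity, $q(Z)\leq0$. Also $q(Z)\geq2\int YZ\geq-C\sigma\geq-CR^{3/2}$. So (\ref{neg}) applies. Together with (\ref{z1}), (\ref{z2}), and the convexity of $F$, it gives $\mu_0\int|w|^p\leq CR^{-1/p}+CR^{-1/4}+\mathcal E$. $\qed$

\begin{lemma}\label{osc}
Let $I_0\subset[0,1]$ have length $h$ and midpoint $\tau$, and put $I^*=[\tau-\sqrt h,\tau+\sqrt h]$. In Case III assume $I^*\subset[0,1]$. If $U_J\leq S$ for all intervals $J\subset I^*\cap[0,1]$ with $|J|\geq h$, then $\omega_{I_0}\leq ASh^\nu$.
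\end{lemma}

{\em Proof}. In Case 0 apply Lemma \ref{am} on $I_0$ with $v=\hat u_{I_0}$. By (\ref{jen}), $\omega_{I_0}^p\leq BS^ph^\varepsilon$.

In the other cases put $R=h^{-\varepsilon/(2D+3)}$, so that $h^\nu=R^{-1/(8p^2)}$. If $R<4$, the assertion follows from $\omega_{I_0}\leq2S$ and $C_0\geq4$. Let $R\geq4$. Since $R^{D+1}h\leq\sqrt h$, there is an interval $I$ of length $R^{D+1}h$ with $I_0\subset I\subset I^*\cap[0,1]$, concentric with $I_0$ in Case III. Take $F$ from Lemma \ref{am}. We apply Lemma \ref{model} to the control $\hat u(ht)/S$ and the function $F(Sv)/(\Lambda S^p)$, with $\mu_0=\kappa^{-p}$. After this rescaling the error in Lemma \ref{am} is at most $C\mu_0BR^{2D+2}h^\varepsilon=C\mu_0B/R$. Therefore
$$
(\omega_{I_0}/S)^p\leq CB\kappa^{2p}R^{-1/(8p)},
$$
which is the assertion with $C_0=\max\{4,C^{1/p}\}$. $\qed$

\section{Proof of Theorem \ref{th1}}\label{s1}

Since $|u|\leq r_0+L$, we have $\int|\hat u|\leq c$ and $|\hat x|\leq c_gc$. Put $\tilde L=L+\delta/\xi$, $\tilde\Lambda=\Lambda_0+\delta/\xi$, and $\hat L(t)=\tilde L(t,\hat x(t),\hat u(t))$. Then $\int\hat L\leq\tilde\Lambda$.

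We construct a feedback that follows $\hat x$ at a small extra cost. Let $E=\{t\mid\hat L(t)>2\tilde\Lambda\}$ and $\rho=|x-\hat x(t)|$. Put $\vartheta=0$ for $t\notin E$, and
$$
\vartheta=\min\big\{1,\ (4\xi+2c_{\nabla g}|\hat u(t)|)\rho/|\dot{\hat x}(t)|\big\}\quad\mbox{for }t\in E,
$$
with $\vartheta=1$ if $t\in E$ and $\dot{\hat x}(t)=0$. The feedback $u(t,x)=(1-\vartheta)\hat u(t)$ is measurable in $t$, continuous in $x$, and bounded by $|\hat u(t)|$. It satisfies
\begin{equation}\label{f1}
|g(t,x)u(t,x)-\dot{\hat x}(t)|\leq(4\xi+3c_{\nabla g}|\hat u(t)|)\rho.
\end{equation}
We claim that, for $\rho\leq1$,
\begin{equation}\label{f2}
\tilde L(t,x,u(t,x))\leq e^{\xi\rho}\hat L(t)+\Lambda_2\rho.
\end{equation}
For $t\notin E$ this holds because $|\hat u(t)|\leq r_0+2\tilde\Lambda$. For $t\in E$ and $\vartheta=1$ the left side is at most $\tilde\Lambda$. Let $t\in E$ and $\vartheta<1$. On the segment from $\hat x(t)$ to $x$ we have $|g\hat u|\geq|\dot{\hat x}|/2$, so (C3) gives $|\nabla_x\ln\tilde L(t,\cdot,\hat u)|\leq\xi(1+2/|\dot{\hat x}|)$. Hence $\tilde L(t,x,\hat u)\leq e^{\xi\rho+\vartheta/2}\hat L$. By convexity,
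$$
\tilde L(t,x,u(t,x))\leq(1-\vartheta)e^{\xi\rho+\vartheta/2}\hat L+\frac\vartheta2\hat L\leq\Big(1-\frac\vartheta2\Big)e^{\vartheta/2}e^{\xi\rho}\hat L\leq e^{\xi\rho}\hat L.
$$

Now use $\hat u$ on $[0,t]$, the zero control on $[t,t+h]$, and the feedback on $[t+h,1]$. A trajectory exists by the Carath\'eodory theorem. By (\ref{f1}) and the Gronwall inequality, on $[t+h,1]$ we have
$$
\rho\leq\rho_h:=c_ge^{4\xi+3c_{\nabla g}c}\int_t^{t+h}|\hat u|.
$$
For small $h$, optimality and (\ref{f2}) imply
$$
\int_t^{t+h}\big(L(\tau,\hat x(\tau),\hat u(\tau))-L(\tau,\hat x(t),0)\big)d\tau\leq(e^{\xi\rho_h}-1)\tilde\Lambda+\Lambda_2\rho_h.
$$
Divide by $h$ and let $h\to0$. For almost all $t$ we get $L(t,\hat x,\hat u)-L(t,\hat x,0)\leq c_gP|\hat u|$. By (C2) the left side is at least $\frac\mu2|\hat u|^2-\Lambda_1|\hat u|$, and the bound follows. If $|\nabla_xL|\leq\xi L+\delta$, take $\vartheta\equiv0$. Then (\ref{f1}) holds with the factor $c_{\nabla g}|\hat u|$, and (\ref{f2}) holds without $\Lambda_2$. $\qed$

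\medskip
To see that $\Lambda_2$ is needed, let $n=m=1$, $0<h<1/2$, and
$$
g=h\phi(t/h),\qquad L=1+u^2+b(t)\Psi(h^{-3/2}x).
$$
Here $\phi,b,\Psi$ are smooth and nonnegative. The function $\phi\leq1$ is supported in $]0,1[$ with $\int\phi=1/2$, and $b$ is supported in $]1/2,1[$ with $\int b=1$. Further, $\Psi\leq2$, $\Psi=2$ on $]-\infty,1/4]$, and $\Psi(1/2)=0$. Then $|\nabla_{(t,x)}L||gu|\equiv0$, and all constants except $\Lambda_2$ can be taken independent of $h$. The control $h^{-1/2}1_{[0,h]}$ costs $2$, while any control bounded by $h^{-1/2}/2$ costs at least $3$. So the optimal controls have no common bound. This also shows that in the nonautonomous theorem of \cite{OS} the growth condition has to be read as it is used in the proof there, without the factor $|gu|$.

\section{Proof of Theorems \ref{th2} and \ref{th3}}

Fix a Lebesgue point $t\in\,]0,1[$ of $\hat u$. Let $h_0=(\nu/A)^{1/\nu}$. In Case III decrease $h_0$, if necessary, to $\min\{t,1-t\}^2/16$. Put $h_j=2^{-j}h_0$ and
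$$
N_j=[0,1]\cap[t-4\sqrt{h_j},t+4\sqrt{h_j}],\qquad S_j=\sup\{U_J\mid J\subset N_j,\ |J|\geq h_j\}.
$$
By (\ref{en}), $S_0\leq\kappa h_0^{-1/p}$.

Let $J\subset N_{j+1}$ be a closed interval with $h_{j+1}\leq|J|<h_j$. Choose $I_0$ of length $h_j$ with $J\subset I_0\subset[0,1]$. Its midpoint lies in $J$, and $4\sqrt{h_{j+1}}+\sqrt{h_j}\leq4\sqrt{h_j}$. So Lemma \ref{osc} applies with $S=S_j$, and
$$
U_J\leq1+|\hat u_{I_0}|+2\omega_{I_0}\leq S_j(1+2Ah_j^\nu).
$$
Thus $S_{j+1}\leq S_j(1+2Ah_j^\nu)$. Since $1-2^{-\nu}\geq\nu/2$ and $Ah_0^\nu\leq\nu$, we have $\sum_j2Ah_j^\nu\leq4$. Consequently
$$
1+|\hat u(t)|\leq\sup_jS_j\leq e^4\kappa h_0^{-1/p}.
$$
This gives the bounds for $|\hat u|$ in both theorems.

Under the hypotheses of Theorem \ref{th2}, Lemma \ref{osc} now gives $\omega_I\leq A\ell|I|^\nu$ for all $I$. Let $t<t'$ be Lebesgue points and $I=[t,t']$. The means of $\hat u$ over an interval $J$ and over a half of it differ by at most $2\omega_J$. Halving $I$ repeatedly towards $t$, we get
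$$
|\hat u(t)-\hat u_I|\leq\sum_{j\geq0}2A\ell(2^{-j}|I|)^\nu\leq\frac{4A\ell}{\nu}|I|^\nu.
$$
The same holds for $t'$, which proves the H\"older estimate. In Case III this argument applies to short intervals in a compact subset of $]0,1[$, with the local bound in place of $\ell$. $\qed$

\section{Proof of Theorem \ref{th4}}

In this section $C$ may also depend on $\alpha$ and on the fixed cut-off functions.

\subsection*{Cases (a)--(c)}

Shift the time interval to $[-1/2,1/2]$. For $j\geq1$ put $t_j=4^{-j}/2$, $P_j=[t_j,2t_j]$, and $Q_j=[2t_j,4t_j]$. The state will move only on the intervals $P_j$ and will be compared with a target $y_j$ on $Q_j$. Let $g=\chi(t)G(t,x)$, where $\chi=\sum_j\chi_j$ and $\chi_j\geq0$ is supported in $P_j$ with maximum $a_j$. In the three cases $Gu$ is, respectively,
$$
u,\qquad(u_1,\ t\sin(2x_1)u_1,\ u_2\sin^2x_1),\qquad(1,\ t\sin(2x_1),\ 3t\sin^2x_1\cos x_1)u.
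$$
Note that $|G|\leq2$. Let $L=1+|u|^2+V(t,x)$, where
$$
V(t,x)={\rm dist}(t,\partial Q_j)\min\{1,\max\{r_j,|x-y_j|\}\}^\alpha,\qquad t\in Q_j,
$$
and $V=0$ for all other $t$. Conditions (H1)--(H3) hold with $p=2$ and $\gamma=1$.

Starting from $a_0=r_0=1$, we choose inductively $\chi_j$, $r_j>0$, and a control $v_j$ supported in $P_j$. The target $y_j$ is the point to which $v_j$ steers the origin. We require
\begin{equation}\label{req}
a_j\leq a_{j-1},\quad a_j^{1-\alpha}\leq\frac{t_j^2r_{j-1}}{j},\quad\max\{r_j,|y_j|\}\leq\frac{r_{j-1}}2,\quad\int|v_j|^2\leq t_j^2r_j^\alpha.
\end{equation}
Fix a smooth $\phi$ supported in $]0,1[$, with $0\leq\phi\leq1$ and $\phi=1$ on $[1/3,2/3]$.

In case (a) take $\chi_j=h_j^s\phi((t-t_j)/h_j)$, $v_j=j1_{[t_j,t_j+h_j]}$, and $r_j=\int\chi_j=h_j^{1+s}\int\phi$. Then $y_j=jr_j$. As $(1+s)\alpha<1$, (\ref{req}) holds for small $h_j$. The $\chi_j$ have disjoint supports and satisfy (H4) uniformly, so $\chi$ satisfies (H4).

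In cases (b) and (c) take $\chi_j=a_j\phi((t-t_j)/t_j)$, with $a_j$ so small that the first two requirements hold and $\|\chi_j\|_{C^j}\leq2^{-j}$. Then $g$ is smooth. Along a trajectory put $z_i(t)=\int_0^t\sin^ix_1$. Integration by parts gives
\begin{equation}\label{zi}
z_2=t\sin^2x_1-x_2,\qquad\mbox{and in case (c) also}\quad z_3=t\sin^3x_1-x_3.
\end{equation}
Take two adjacent intervals of length $h_j$ on which $\chi=a_j$. On them put $v_j=(\pm1,j)/a_j$ in case (b) and $v_j=\pm j/a_j$ in case (c), with the plus sign on the first interval. Then $x_1$ returns to $0$, and as $h_j\to0$ the final values satisfy
$$
\mbox{(b)}\quad z_2\sim\tfrac23h_j^3,\quad x_3=jz_2;\qquad\qquad
\mbox{(c)}\quad z_2\sim\tfrac23j^2h_j^3,\quad z_3\sim\tfrac12j^3h_j^4.
$$
Put $r_j=h_j^3$ in case (b) and $r_j=h_j^4$ in case (c). Since $\int|v_j|^2=O(h_j)=o(r_j^\alpha)$, we can fix $h_j$ so that (\ref{req}) holds and the asymptotic formulas are correct within a factor of two.

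Let $\hat u$ be optimal. Comparison with zero gives $\int|\hat u|^2\leq1$. Hence $\rho_j=|\hat x(2t_j)-y_j|\leq4a_j$, which is less than $1$ for large $j$. Compare $\hat u$ with the control equal to $v_j$ before $4t_j$ and to $\hat u$ afterwards. Before $4t_j$, the integral of $|u|^2+V$ is at least $t_j^2\rho_j^\alpha$ for $\hat u$, and by (\ref{req}) at most $3t_j^2r_j^\alpha$ for the competitor. After $4t_j$, the trajectories differ by at most $C\rho_j$, and $V$ is Lipschitzian in $x$ with constant $1/r_{j-1}$. Therefore
$$
t_j^2\rho_j^\alpha\leq3t_j^2r_j^\alpha+\frac{C\rho_j}{r_{j-1}}\leq3t_j^2r_j^\alpha+\frac Cjt_j^2\rho_j^\alpha.
$$
Thus $\rho_j\leq Cr_j$ for large $j$.

Let $N$ be the essential supremum of $|\hat u|$ on $[0,2t_j]$, with $j$ large. Evaluate $\hat x$, and by (\ref{zi}) the corresponding $\hat z_i$, at $2t_j$.

In case (a), $(j-C)r_j\leq\hat x\leq N\sum_{i\geq j}r_i\leq2Nr_j$.

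In case (b), $(j/3-C)h_j^3\leq\hat x_3\leq N\hat z_2\leq CNh_j^3$.

In case (c), differentiation of $\sin^3\hat x_1$ shows that $|\sin\hat x_1|^3\leq3N\hat z_2(2t_j)$ on $[0,2t_j]$. Hence $\hat z_3^3\leq3N\hat z_2^4$, while $\hat z_3\geq(j^3/4-C)h_j^4$ and $\hat z_2\leq Cj^2h_j^3$.

In all three cases $N\geq j/C$, as required.

\subsection*{Case (d)}

Return to $[0,1]$. Take a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ near $0$ and to $0$ on $[1/2,1]$. For a small $\epsilon\in\,]0,1]$ put
$$
q(t)=\frac{\chi(t)}{\sqrt{\ln(e/t)}},\qquad\dot y(t)=\epsilon\int_t^1\frac{q(\tau)}{\tau}d\tau,\quad y(0)=0,\qquad
\rho(t,x_1)=tq(t)\tanh\frac{x_1-y(t)}{t},
$$
with $\rho(0,x_1)=0$. Consider the problem with
$$
\dot x_1=u_1,\qquad\dot x_2=|\rho(t,x_1)|^su_2,\qquad L=1+u_1^2+(u_2-1)^2+2\min\{1,|x_2|\}^\alpha.
$$
We show that its only optimal control is $\hat u=(\dot y,1)$. This control is unbounded, since $\dot y(t)\sim2\epsilon\sqrt{\ln(1/t)}$ as $t\to0$.

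Conditions (H1)--(H3) are clear. To check (H4), put $\sigma(t)=t/\sqrt{\ln(e/t)}$, an increasing function. We have $|\dot y|\leq2t/\sigma$, $|\ddot y|\leq1/t$, and $|(tq)^{(i)}|\leq C\sigma t^{-i}$. The derivatives of $\tanh$ decay exponentially, so $|\nabla^i\rho|\leq C\sigma^{1-i}$ for $i=0,1,2$. This settles $s=1$. For $s>1$, the gradient of $|\rho|^s$ is $s|\rho|^{s-1}({\rm sign}\,\rho)\nabla\rho$, of norm at most $C\sigma^{s-1}$. Take two points at distance $r$, and let $t$ be the larger of their times. If $r\geq\sigma(t)/2$, the gradients differ by at most $C\sigma(t)^{s-1}\leq Cr^{s-1}$. Otherwise $\sigma$ is comparable to $\sigma(t)$ on the joining segment, and they differ by at most $Cr^{s-1}+C\sigma(t)^{s-2}r\leq Cr^{s-1}$.

For any control of finite cost put $Z=x_1-y$ and
$$
E=\int_0^1\big(\dot Z^2+(u_2-1)^2\big)+\min\{1,|x_2(1)|\}^\alpha.
$$
Then $|Z(t)|\leq\sqrt{Et}$, and the Hardy inequality gives $\int Z^2/t^2\leq4E$. Since $x_2$ is constant on $[1/2,1]$, the cost exceeds that of $\hat u$ by at least
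$$
E+2\int\dot y\dot Z=E+2\epsilon\int qZ/t.
$$
As $E=0$ only for $u=\hat u$, it suffices to prove that $\int q|Z|/t\leq CE$, with $C$ independent of $\epsilon$. For $E\geq1$ this follows from $|Z|\leq\sqrt{Et}$.

Let $0<E<1$, so that $|x_2(1)|\leq E^{1+s}$. Put $f(t)=|\rho(t,x_1(t))|$, $N=\max f$, and $Q=\int f^s$. We have $f(0)=0$ and $|\dot f|\leq C(|\dot Z|+|Z|/t)$, whence $\int\dot f^2\leq CE$. Differentiating $f^{1+s/2}$ and using the Cauchy inequality, we get $N^{2+s}\leq CQE$. On the other hand,
$$
Q=x_2(1)+\int f^s(1-u_2)\leq E^{1+s}+\sqrt{N^sQE},
$$
so $Q\leq2E^{1+s}+N^sE$. Thus $N^{2+s}\leq C(E^{2+s}+N^sE^2)$. This gives $N\leq CE$ and $\int f^2\leq N^{2-s}Q\leq CE^3$. Finally, $|z|\leq|\tanh z|+z^2$ for all $z$, and so
$$
\int_0^1\frac{q|Z|}{t}\leq\int_0^E\sqrt{\frac Et}+\int_E^1\frac ft+\int_E^1\frac{Z^2}{t^2}\leq2E+(CE^3)^{1/2}E^{-1/2}+4E\leq CE.
$$

\subsection*{The last assertion}

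For small $a>0$ consider the problem with
$$
\dot x_1=u,\qquad\dot x_2=t\sin(2(x_1-a))u,\qquad L=1+u^2+\min\{1,|t\sin^2(x_1-a)-x_2|\}^\alpha.
$$
Conditions (H1)--(H4) hold with $p=2$, $\gamma=\alpha$, and constants independent of $a$. Along any trajectory,
$$
t\sin^2(x_1-a)-x_2=\int_0^t\sin^2(x_1-a).
$$
Fix $N\geq1$. If $|u|\leq N$, then $a/2\leq|x_1-a|\leq3a/2$ on $[0,a/(2N)]$, and the cost is at least $1+(a^3/N)^\alpha/C$. The control $U1_{[0,a/U]}$ with $U=a^{(3\alpha-1)/2}$ costs at most
$$
1+aU+(a^3/U)^\alpha=1+o(a^{3\alpha}).
$$
Hence, for small $a$, no optimal control is bounded by $N$. $\qed$

\end{document}
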